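# Randomized Power Management with Hard Real-Time Guarantees on Two Processors without Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online dynamic power management for preemptive jobs with hard deadlines, assuming that the whole input can be scheduled on one processor. Chen et al. gave a 4-competitive algorithm that uses two processors and no migration, and Liang et al. lowered the factor to 3. We give a randomized algorithm for the same model that is $(1+\sqrt2)\approx2.414$-competitive against an oblivious adversary. It draws a single random number and meets all deadlines for every outcome. The factor improves as the ratio $\beta$ of busy power to standby power grows. A second algorithm is $1.95$-competitive for $\beta\ge6$ and has factor $\frac{e}{e-1}+O(1/\beta)$ for large $\beta$. Every randomized algorithm has factor at least $\frac e{e-1}+\frac1{7\beta}$, and at least $1.806$ when $\beta=1$.

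## 1 Introduction

A processor that waits for work still draws power. Two mechanisms reduce this loss. With *power-down*, an idle processor is switched off, and a fixed amount of energy is paid to bring it back. With *speed scaling* [12], the processor trades speed for power. The two have also been studied together [1, 9]. This paper concerns power-down.

When all jobs are known in advance, an optimal schedule on one processor can be computed in polynomial time [4, 5]. When jobs arrive online and must run at once, the problem is ski rental. Its optimal factor is $2$ for deterministic and $e/(e-1)$ for randomized algorithms [10]; see [3] for several sleep states.

Deadlines allow the scheduler to postpone and bundle jobs, but a postponed job may collide with a later one. Chen, Kao, Lee, Rutter and Wagner [7] therefore allowed two processors for inputs that fit on one. They gave a 4-competitive algorithm and a deterministic lower bound of $2.06$. Liang, Iwama and Liao [11] improved these bounds to $3$ and $2.1$, which are the best published bounds we know of. Bidlingmaier [6] treats unrestricted inputs with migration and arbitrarily many processors.

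**Our Focus and Contribution.** We keep the model of [7, 11] and allow randomization against an oblivious adversary. Deadlines remain hard. Let $\beta\ge1$ be the ratio of busy power to standby power.

First, we prove a lower bound of $\frac e{e-1}+\frac1{7\beta}$ for randomized algorithms, and of $1.806$ for $\beta=1$ (Theorem 4).

Second, and as our main result, we give a two-processor algorithm without migration whose competitive factor is
$$2+\frac1{\beta+\sqrt{\beta^2+2\beta-1}}\ \le\ 1+\sqrt2$$
for every $\beta\ge 1$ (Theorem 11).

Third, we give an algorithm for large $\beta$ (Theorem 14). For $\beta\ge6$ it beats the ski-rental bound of $2$ that holds for all deterministic algorithms. Together with the lower bound, it shows that the optimal randomized factor is $\frac e{e-1}+\Theta(1/\beta)$. For $\beta=1$ a gap remains between $1.806$ and $1+\sqrt2$.

Proofs not given in the main text are in the appendix.

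## 2 Notations and Problem Definition

**The Jobs.** The input $\mathcal J$ is a finite set of jobs $j=(a_j,d_j,c_j)$, with arrival time $a_j$, deadline $d_j$ and execution time $c_j>0$. A job is *urgent* if $c_j=d_j-a_j$. We write $C=\sum_jc_j$ and $x^+=\max\{x,0\}$.

**Energy Consumption.** Turning a processor on costs $E_w$. It then draws power $\psi_b$ while busy and $\psi_\sigma\le\psi_b$ in standby. All processors are initially off. We scale the units so that $E_w=\psi_\sigma=1$ and $\psi_b=\beta$. The *cost* of a schedule is its number of turn-ons plus its total on-time. Its energy is then
$$\text{cost}+(\beta-1)C.$$

**Job Scheduling.** Jobs may be preempted, but each job runs on one processor only. An online algorithm learns of a job when it arrives. A randomized algorithm is *$R$-competitive* if it always meets all deadlines and, on every fixed input, its expected energy is at most $R\cdot\mathrm{OPT}$. Here $\mathrm{OPT}$ is the minimum offline energy.

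**The Schedulability of the Jobs.**

**Lemma 1** ([8]). *The earliest-deadline-first (EDF) rule schedules $\mathcal J$ on one processor if and only if*
$$\sum_{j:\ t\le a_j,\ d_j\le t'}c_j\le t'-t\qquad\text{for all }t<t'.\tag{1}$$

We assume Condition (1) throughout. The analyses in [7, 11] compare with a one-processor optimum. The next lemma shows that this loses nothing. Its proof uses the interval-extension technique of Antoniadis et al. [2].

**Lemma 2.** *Under Condition (1), some optimal offline schedule uses one processor.*

We fix such a schedule $\mathcal O$ and regard its on-intervals as closed.

## 3 Problem Lower Bound

We describe a random input. Fix $\tau_1,\tau_2\in(0,1]$ and a small $\varepsilon>0$. Draw $v\in[0,\tau_1]$ with $\Pr[v\le x]=e^{x-\tau_1}$. Its mean is $m=\tau_1-1+e^{-\tau_1}$.

An *epoch* starts with the job $(0,2,\varepsilon)$ and an urgent job with window $[2-v,\,2+\varepsilon]$. After each urgent job we draw an independent exponential variable $\Delta$ with mean 1. If $\Delta\le\tau_2$, an urgent job of length $\varepsilon$ arrives $\Delta$ time units later. Otherwise the epoch ends. Such an input satisfies Condition (1).

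**Lemma 3.** *Up to terms $O(\varepsilon)$, the expected energy per epoch is at least $e^{\tau_2}+1-e^{-\tau_1}+\beta m$ for every deterministic online algorithm, and at most $e^{\tau_2}-\tau_2+\beta m$ for the optimum.*

**Theorem 4.** *Every randomized online algorithm has competitive factor at least $\frac e{e-1}+\frac1{7\beta}$. For $\beta=1$ the factor is at least $1.806$. Both bounds hold even with migration and any number of processors.*

*Proof.* By Yao's principle, the quotient of the two quantities in Lemma 3 is a lower bound. For $\beta=1$ and $\tau_1=\tau_2=0.8$ it exceeds $1.806$.

In general take $\tau_1=1/\beta$ and $\tau_2=1$, so that $\beta m\le\frac1{2\beta}$. The quotient exceeds $\frac e{e-1}$ by
$$\frac{1-e^{-1/\beta}-\beta m/(e-1)}{e-1+\beta m}\ \ge\ \frac{0.34/\beta}{e-1/2}\ >\ \frac1{7\beta}.\qquad∎$$

## 4 Online Scheduling

**Common Approaches and Bad Examples.** The algorithms of [7, 11] turn a processor on a fixed time before a postponed job becomes critical. This time is set by the *anchor* in [7] and is called the *margin* in [11]. A large margin wastes standby energy. A small margin lets a short urgent job force a second turn-on. An adversary who knows the margin chooses whichever is worse.

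**Our Main Idea.** We simulate a deterministic virtual processor that has no margin and may discard work. It divides time into rounds and certifies a lower bound on $\mathrm{OPT}$. The real processor $M_1$ follows these rounds but starts each one early, by a random margin. Processor $M_2$ takes the jobs that $M_1$ cannot accept. Because the rounds do not depend on the random choice, each can be analysed separately.

### 4.1 Our Algorithm

Let
$$\delta=\frac1{\beta+\sqrt{\beta^2+2\beta-1}}\le\sqrt2-1,\qquad\gamma=1+\beta(1+\delta)=\frac{(1+\delta)^2}{2\delta}.$$
Every processor, real or virtual, runs EDF whenever it is on, with one fixed tie-breaking order. At any instant, arrivals are handled after completions and discards.

For a processor and a real number $D$, called a *level*, let $W(t,D)$ be its remaining work at time $t$ with deadline at most $D$. If $W(t,D)>0$, the *slack* of level $D$ is $D-t-W(t,D)$. A *$D$-busy period* is a maximal time interval on which $W(\cdot,D)>0$.

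**The virtual processor.** The processor $V$ receives all jobs. It discards whatever remains of a job at its deadline. Let $s(t)$ be its minimum slack over all levels, with $s(t)=\infty$ if it has no work.

$V$ is on exactly during its *rounds* $[\ell_i,r_i)$. Put $r_0=T_0=-\infty$ and $g_0=0$. Round $i$ starts at the first time $\ell_i\ge r_{i-1}$ with $s(\ell_i)\le0$.

At a time $t$ in round $i$, a level $D$ is *open* if $W(\cdot,D)>0$ throughout $[\ell_i,t]$. Let $\lambda(t)$ be the minimum slack of an open level, or $\infty$ if none is open. The following quantities are updated as the round proceeds:

- $p_i$ is the supremum of the times in the round with $\lambda\le1+\delta$;
- $q_i$ is the supremum of the times in the round with $\lambda\le2+\delta$;
- $f_i$ is the time of the last discard in the round, or $\ell_i$ if there is none.

The round ends as soon as the current time reaches
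$$r_i=q_i+1+g_{i-1}+(T_{i-1}-f_i)^+.\tag{2}$$
Jobs arriving at $r_i$ are handled after the round has ended. We then set
$$y_i=p_i-\ell_i,\qquad g_i=q_i-p_i,\qquad T_i=q_i+1+\delta,$$
and let $\xi_i$ be the amount of work discarded in the round. The last two terms of (2) prevent the analysis from charging the same time of $\mathcal O$ to two rounds.

**The real processors.** Algorithm $\mathcal S$ draws one number $u$ with distribution function
$$F(x)=\frac\gamma2\Bigl(1-\frac1{(1+x)^2}\Bigr),\qquad0\le x\le u_{\max}=\frac{2\delta}{1-\delta}.$$
It sets $h=2+\delta$ if $F(u)\le\delta$, and $h=1+\delta$ otherwise. It then proceeds as follows.

(A) *Assigning the jobs.* An arriving job goes to $M_1$ if all slacks of $M_1$ remain nonnegative. Otherwise the job is *rejected* and goes to $M_2$.

(B) *Managing $M_1$.* Let $\ell_i(u)$ be the first time $t\ge r_{i-1}$ with $s(t)\le u$. Processor $M_1$ is on exactly during the intervals $[\ell_i(u),r_i)$.

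(C) *Managing $M_2$.* Processor $M_2$ is turned on when it receives a job. It is turned off at the first later time with $\lambda>h$.

### 4.2 The Analysis

We say that a processor $P$ is *dominated* at time $t$ if no job has more remaining work on $P$ than on $V$. In the next lemma, $P$ receives a subset of the jobs and discards work at deadlines. The case $P=V$ is allowed.

**Lemma 5.**

(a) *If $P$ is dominated at time $t$ and is afterwards on whenever $V$ is on, then it stays dominated.*

(b) *If level $D$ has negative slack on $P$ at time $t$, then $P$ was off for a positive time between the start of the current $D$-busy period and $t$.*

(c) *Let $P$ be dominated at time $t$, and let $D$ be its smallest level with negative slack. Then $D$ has negative slack on $V$ throughout $[t,D)$. The same holds with "nonpositive" in place of "negative".*

We now fix a round $i$ and drop the index where no confusion arises. Let $Z_1,\dots,Z_k$ be the maximal intervals of the round on which $\lambda<0$, in order. Let $\ell+w_m$ be the right end of $Z_m$. For $m<k$, let $x_m$ be the maximum of $\lambda$ in the *gap* between $Z_m$ and $Z_{m+1}$.

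**Lemma 6.**

(a) *Every level with negative slack on $V$ is open. All discards of the round occur in $(\ell,p]$, and $f=\ell+w_k$ if $k\ge1$.*

(b) *Level $p+1+\delta$ is open throughout $[\ell,p)$, and level $q+2+\delta$ is open throughout $[\ell,q)$.*

(c) *$x_m\le w_{m+1}-w_m$ for all $m<k$.*

**Lemma 7.** *For every $u$, algorithm $\mathcal S$ meets all deadlines. Every rejection occurs in some $Z_m$ of some round, and then*
$$\ell-\ell(u)<\xi\qquad\text{and}\qquad u<w_m+\xi.$$

The next lemma is the lower bound certified by $V$.

**Lemma 8.** $\displaystyle\operatorname{cost}(\mathcal O)\ge\sum_i(1+y_i+g_i+\xi_i)$.

Put $G(x)=\mathbb E(u-x)^+$. For $x\ge u_{\max}$, including $x=\infty$, we have $F(x)=1$ and $G(x)=0$.

**Lemma 9.** *We have $u_{\max}\le1+\delta$, $(\gamma-2)(1+\delta)\ge1-\delta$ and $(\gamma-2)(2+\delta)\ge1$. For $0\le v\le x$,*
$$G(v)+(1+x)F(v)\le\delta+(\gamma-1)x,\tag{3}$$
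$$(1+x)F(x)\le\gamma x,\tag{4}$$
$$G(x)+F(x)\le1.\tag{5}$$

Let $X_i$ be the sum of four quantities:

- the early on-time $\ell_i-\ell_i(u)$ of $M_1$;
- the term $(T_{i-1}-f_i)^+$ in (2);
- the number of turn-ons of $M_2$ in round $i$;
- the on-time of $M_2$ in $[\ell_i,p_i]$.

**Lemma 10.** $\mathbb E X_i\le\delta+(\gamma-1)y_i+\gamma\xi_i$.

*Proof.* Put $v=s(\ell-\xi)^+$ if $\ell-\xi\ge r_{i-1}$, and $v=\infty$ otherwise. While $V$ is off, $s$ decreases at rate at least 1. Hence
$$\ell-\ell(u)\le\xi+(u-v)^+.\tag{6}$$
If $u\ge v$, then $\ell(u)\le\ell-\xi$, and by Lemma 7 no job is rejected in the round.

Processor $M_2$ is turned on only inside the intervals $Z_m$ and turned off only outside them. So each turn-on after the first follows a turn-off in a gap, and a turn-off in gap $m$ requires $x_m>h$. We consider three cases.

**Case 1: $T_{i-1}>f$.** Put $w=f-\ell\le y$. Since $T_{i-1}\le r_{i-1}+\delta$ and $\ell(u)\ge r_{i-1}$, the first two quantities in $X_i$ sum to at most $\delta-w$. In particular $w<\delta$. By Lemma 6(c), $M_2$ is turned on at most once. By Lemma 7, this has probability at most $F(w+\xi)$. Using (4) and $\gamma\ge2$,
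$$\mathbb EX_i\le\delta-w+(1+y)F(w+\xi)\le\delta-w+\gamma(w+\xi)+(y-w)\le\delta+(\gamma-1)y+\gamma\xi.$$

**Case 2: $T_{i-1}\le f$, and $x_m\le1+\delta$ for all $m$.** Again $M_2$ is turned on at most once, and only if $u<v':=\min\{v,y+\xi\}$. By (6) and (3),
$$\mathbb EX_i\le\xi+G(v')+(1+y)F(v')\le\xi+\delta+(\gamma-1)(y+\xi).$$

**Case 3: $T_{i-1}\le f$, and $x_m>1+\delta$ for some $m$.** Take the first such $m$, and put $w=w_m$ and $\pi=F(w+\xi)$. By Lemma 7, $M_2$ is used before $Z_{m+1}$ only if $u<w+\xi$, which has probability $\pi$. We bound the contributions to $\mathbb EX_i$ one by one.

- The early on-time and the first turn-on of $M_2$ contribute at most $\xi+G(v)+F(v)\le\xi+1$, by (6) and (5).
- The on-time of $M_2$ contributes at most $\pi w+(y-w)$.
- A turn-off in gap $m$ has probability at most $(\pi-\delta)^+$ if $x_m\le2+\delta$, and at most $\pi$ otherwise. By Lemma 9, in both cases this is at most $\max\{\pi,\delta\}-1+(\gamma-2)x_m$.
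- A turn-off in a later gap $n$ has probability at most $0$, $1-\delta$ or $1$, according as $x_n\le1+\delta$, $1+\delta<x_n\le2+\delta$ or $x_n>2+\delta$. By Lemma 9, this is at most $(\gamma-2)x_n$.

By Lemma 6(c), $\sum_{n\ge m}x_n\le y-w$. Therefore
$$\mathbb EX_i\le\xi+\max\{\pi,\delta\}+\pi w+(\gamma-1)(y-w).$$
Finally, $\max\{\pi,\delta\}+\pi w\le\delta+(\gamma-1)(w+\xi)$. This follows from (3) if $\pi\ge\delta$, and from $\pi w\le w$ otherwise. ∎

**Theorem 11.** *On inputs satisfying Condition (1), algorithm $\mathcal S$ uses two processors without migration, always meets all deadlines, and is $(2+\delta)$-competitive against an oblivious adversary. In particular, it is $(1+\sqrt2)$-competitive for every $\beta\ge1$.*

*Proof.* Feasibility is Lemma 7. For round $i$, processor $M_1$ is turned on at most once. By (2), it is on for
$$(\ell_i-\ell_i(u))+y_i+g_i+1+g_{i-1}+(T_{i-1}-f_i)^+$$
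time units. Processor $M_2$ is off from $q_i$ to the end of the round. It is on in $[p_i,q_i)$ only if $h=2+\delta$, which has probability $\delta$.

We sum over the rounds, charge the term $g_{i-1}$ to round $i-1$, and apply Lemma 10:
$$\mathbb E\operatorname{cost}(\mathcal S)\le\sum_i\bigl(2+y_i+(2+\delta)g_i+\mathbb EX_i\bigr)\le\sum_i\bigl(2+\delta+\gamma(y_i+g_i+\xi_i)\bigr).$$
Write $R=2+\delta$, so that $\gamma=R+(R-1)(\beta-1)$. Since $V$ is busy throughout $[\ell_i,q_i)$, we have $\sum_i(y_i+g_i+\xi_i)\le C$. By Lemma 8,
$$\mathbb E\operatorname{cost}(\mathcal S)\le R\operatorname{cost}(\mathcal O)+(R-1)(\beta-1)C.$$
Adding $(\beta-1)C$ to both sides proves the theorem. ∎

### 4.3 Processors with Low Standby Power

When $\beta$ is large, the energy that the optimum spends on execution can pay for the second processor. This lets us randomize the turn-off time as well, using the ski-rental distribution of Karlin et al. [10]. For a parameter $\nu>0$, put
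$$\omega=1+\frac1\nu,\qquad\rho=\frac1{1-e^{-1/\omega}},\qquad H(x)=(\rho-1)(e^{x/\omega}-1)\quad(0\le x\le1).$$

Algorithm $\mathcal S^\dagger$ assigns jobs by rule (A). It maintains a *reference time* $o$, initially $-\infty$. A job is *close* if it arrives after $o$ and has deadline at most $o+1$.

1. Whenever $o$ is set, draw a fresh $\theta$ with distribution function $H$. Unless $o$ is reset first, turn $M_1$ off at the first time $t\ge o+\theta$ at which it has no work.
2. When a close job arrives, turn $M_1$ on if it is off, and set $o$ to the current time.
3. At the start, and whenever $M_1$ is turned off, draw a fresh exponential variable $u$ with rate $\nu$. While $M_1$ is off, let $s(t)$ be the minimum slack of all jobs that have arrived since, taken as unexecuted on one processor. If $s(t)\le u$ and rule 2 does not apply, turn $M_1$ on and set $o$ to a deadline attaining $s(t)$.
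4. Turn $M_2$ on when it receives a job. Turn it off once it has no work and $M_1$ has been without work at some time since the last rejection.

Let $C_1$ and $C_2$ be the amounts of work executed on $M_1$ and $M_2$.

**Lemma 12.** *$\mathcal S^\dagger$ meets all deadlines. The standby time of $M_2$ is at most $C_1$, and its expected number of turn-ons is at most $\nu C$.*

**Lemma 13.** *The number of turn-ons of $M_1$ plus its standby time has expectation at most $\rho\operatorname{cost}(\mathcal O)+\mathbb EC_2$.*

**Theorem 14.** *Suppose that $(\rho-1)(\beta-1)\ge2+\nu$. Then, on inputs satisfying Condition (1), $\mathcal S^\dagger$ is $\rho$-competitive against an oblivious adversary, using two processors without migration. This gives a factor below $1.95$ for $\beta\ge6$, and the factor $\frac e{e-1}+O(1/\beta)$ as $\beta\to\infty$.*

*Proof.* By Lemmas 12 and 13, the expected energy is at most
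$$\rho\operatorname{cost}(\mathcal O)+(\beta+1+\nu)C\le\rho\bigl(\operatorname{cost}(\mathcal O)+(\beta-1)C\bigr).$$
For $\beta\ge6$ take $\nu=2.6$, which gives $1.94<\rho<1.95$. For large $\beta$ take $\nu=\frac{\beta-1}{e-1}-2$. This choice is admissible because $\rho\ge\frac e{e-1}$. ∎

## 5 Conclusion

One random margin brings the competitive factor for two processors without migration down to $1+\sqrt2$. The optimal randomized factor approaches the ski-rental value at rate $\Theta(1/\beta)$. Its value for $\beta=1$ remains open. Algorithm $\mathcal S$ randomizes the turn-on time of $M_1$ but not its turn-off time, and randomizing both for small $\beta$ is a natural next step.

## Appendix A. The Offline Optimum

**Proof of Lemma 2.** Take a feasible schedule with $n$ on-intervals of total length $L$. Cut the time axis at all arrival times and deadlines. For a union $Y$ of the resulting closed pieces, let $c(Y)$ be the total size of the jobs whose windows lie in $Y$. For a set $U$ of times, put
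$$\operatorname{def}(U)=\max_Y\bigl(c(Y)-|U\cap Y|\bigr)\ge0.$$
By max-flow min-cut, one processor that is on during $U$ can schedule $\mathcal J$ if $\operatorname{def}(U)=0$.

Consider the sets $U$ that are obtained by lengthening the $n$ intervals within a fixed bounded horizon and taking their union, and that satisfy $|U|+\operatorname{def}(U)\le L$. The union of the original intervals is such a set, and the family is compact. Choose $U$ in it with minimum $\operatorname{def}(U)$.

Suppose that $\operatorname{def}(U)>0$. Since $c$ is supermodular, there is a smallest maximizer $Y$. Some component $I$ of $Y$ has $c(I)>|U\cap I|$. By (1), $U$ does not cover $I$. Since $I$ contains a job window, $U$ meets $I$. So we can lengthen one interval inside $I$, adding a small measure $\eta$ to $U$. Every maximizer contains $I$, so $\operatorname{def}(U)$ drops by $\eta$. This contradicts the choice of $U$.

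Hence $U$ supports a one-processor schedule of cost at most $n+L$. ∎

## Appendix B. Problem Lower Bound

**Proof of Lemma 3.** We ignore terms $O(\varepsilon)$. Suppose that the algorithm finishes the first job at time $2-u$ if nothing has arrived by then. It pays for one turn-on, and it pays $\beta v$ for the first urgent job.

If $v>u$, it needs a second processor. If $v\le u$, it is on at both times $2-u$ and $2-v$, which costs a further $\min\{1,u-v\}$. The expectation of this additional cost is $1-e^{-\tau_1}$ for every $u\le\tau_1$, and is no smaller for larger $u$.

After an urgent job, suppose that the algorithm would keep some processor on for time $\theta$ if nothing arrived. Replace $\theta$ by $\min\{\theta,\tau_2\}$. The expected cost until the next job starts is at least
$$\mathbb E\min\{\theta,\Delta\}+\Pr[\theta<\Delta\le\tau_2]=1-e^{-\tau_2}.$$
The expected number of draws of $\Delta$ is $e^{\tau_2}$. The total is therefore at least $1+\beta m+(1-e^{-\tau_1})+(e^{\tau_2}-1)$.

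An offline schedule runs the first job just before time $2-v$ and stays on until the last job is done. Its expected energy is
$$1+\beta m+e^{\tau_2}\,\mathbb E[\Delta;\Delta\le\tau_2]=e^{\tau_2}-\tau_2+\beta m.\qquad∎$$

## Appendix C. Online Scheduling

### C.1 The Analysis

**Proof of Lemma 5.** (a) If $V$ runs job $j$, then no job of higher priority is pending on $V$, and hence none is pending on $P$. So $P$ also runs $j$, unless nothing of $j$ is left there.

(b) Let $b$ be the start of the busy period. Whenever $P$ is on in $[b,t]$, it runs jobs that arrived at or after $b$ and have deadline at most $D$. If it were on throughout, these jobs would have total size at least $t-b+W(t,D)>D-b$. This contradicts (1).

(c) Let $P$ stay on from time $t$ and receive no further jobs. By the minimality of $D$, it discards nothing before time $D$. So the slack of $D$ on $P$ is constant on $[t,D)$. Now apply (a). ∎

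**Proof of Lemma 6.** (a) A negative slack occurs only inside a round. By Lemma 5(b), the busy period of that level began before $\ell$, so the level is open. Every discard is immediately preceded by times with $\lambda<0$, and only a discard can end such an interval.

(b) While $V$ is on, $\lambda$ increases only at a discard or when an open level runs out of work. One of these happens at time $p$.

- If a discard happens, level $p$ is open throughout $[\ell,p)$, by (a).
- Otherwise an open level $D$ with slack at most $1+\delta$ runs out of work at time $p$, so $D\le p+1+\delta$.

All levels above an open level are open, which proves the claim for $p$. The argument for $q$ is the same.

(c) Let $D$ be the smallest level with negative slack at the start of $Z_{m+1}$. By Lemma 5(c), $D\le\ell+w_{m+1}$. Level $D$ is open at every time $t$ of gap $m$. Hence $\lambda(t)<D-t\le w_{m+1}-w_m$. ∎

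**Proof of Lemma 7.** Processor $M_1$ is on whenever $V$ is on, so it is dominated, by Lemma 5(a). While it is off, its slacks are therefore greater than $u\ge0$. While it is on, they decrease only at arrivals, and rule (A) keeps them nonnegative. Thus $M_1$ meets all its deadlines.

Suppose that job $j$ is rejected at time $t$. Let $D\ge d_j$ be the smallest level whose slack on $M_1$ would become negative. Apply Lemma 5(c) to $M_1$ with $j$ added. Together with Lemma 6(a), this shows that $[t,D)\subseteq Z_m$ for some $m$ in some round $i$. In particular, $M_2$ is on throughout the window of $j$. The jobs of $M_2$ satisfy (1), so it meets all its deadlines.

By Lemma 5(b), the current $D$-busy period of $M_1$ began before the end of the last interval in which $M_1$ was off. By domination, level $D$ has work on $V$ throughout this busy period. We claim that
$$D>\ell(u)+u.\tag{7}$$
If $\ell(u)>r_{i-1}$, then level $D$ had slack greater than $u$ on $V$ just before $\ell(u)$, which gives (7). If $\ell(u)=r_{i-1}$, then $M_1$ has been on since $\ell_{i-1}$. So $D$ was open throughout round $i-1$. At the end of that round $\lambda>2+\delta>u_{\max}$, which again gives (7).

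During $[\ell(u),t]$, processor $M_1$ runs work with deadline at most $D$. More than $D-t$ of such work remains at time $t$, counting $j$. So the work with deadline at most $D$ that is pending at $\ell(u)$ or arrives in $(\ell(u),t]$ exceeds $D-\ell(u)$. By domination, the same is true on $V$.

Processor $V$ executes at most $D-\ell$ of this work, and discards the rest by time $D\le\ell+w_m$. Hence $\xi>\ell-\ell(u)$. With (7), we obtain $u<D-\ell(u)<w_m+\xi$. ∎

**Proof of Lemma 8.** Define the *demand* $A(t)$ as the sum of

- the measure of $\bigcup_i\bigl([\ell_i,q_i]\cup[r_i-1,r_i]\bigr)$ up to time $t$, and
- the amount of work discarded at times up to and including $t$.

Then $A(\infty)$ is the sum in the lemma. Define the *supply* $B(t,T)$ as the sum of

- the on-time of $\mathcal O$ before $t$,
- the number of turn-offs of $\mathcal O$ before $t$, and
- the time in $[t,T]$ that $\mathcal O$ spends on jobs that arrived before $t$.

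The supply is nondecreasing in both arguments and is at most $\operatorname{cost}(\mathcal O)$. Let $N[b,t)$ be the number of turn-offs of $\mathcal O$ in $[b,t)$.

*A transfer inequality.* Suppose that a $D$-busy period of $V$ starts at $b$ and covers $[b,t')$. Everything that $V$ executes or discards in $(b,t']$ belongs to jobs that arrive in $[b,t')$ and have deadline at most $D$. The total size of these jobs is thus at least $A(t')-A(b)$.

Schedule $\mathcal O$ executes these jobs within $[b,D]$, and none of that time is counted in $B(b,\cdot)$. So for $t\ge t'$ and $T\ge D$,
$$B(t,T)\ge B(b,T)+A(t')-A(b)+N[b,t).\tag{8}$$

*The induction.* We show that for all $t\in(\ell_i,\ell_{i+1}]$,
$$A(t)\le B(t,T_i+1)\qquad\text{and}\qquad A(t)\le B(t,T_i)+g_i.\tag{9}$$
For the last round we read $\ell_{i+1}=\infty$, and the lemma follows.

Up to time $\ell_1$ the demand is zero. Also $T_{j+1}\ge T_j+1$ for all $j$. So the induction hypothesis gives, for every $b\le\ell_i$,
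$$A(b)\le B(b,T_i)\qquad\text{and}\qquad A(b)\le B(b,T_{i-1})+g_{i-1}.\tag{10}$$
The demand is constant on $[r_i,\ell_{i+1}]$, so we may assume $t\le r$. Put $\zeta=(t-r+1)^+\le1$.

By Lemma 6(b), level $T_i$ is open on $[\ell,p)$ and level $T_i+1$ is open on $[\ell,q)$. Let $b_1$ be the start of the corresponding $T_i$-busy period. The $(T_i+1)$-busy period starts no later. From (8) and (10),
$$B(t,T_i)\ge A(\min\{t,p\})+N[b_1,t),$$
$$B(t,T_i+1)\ge A(\min\{t,q\})+N[b_1,t).$$
There are no discards after $p$. Hence
$$A(t)=A(\min\{t,q\})+\zeta\le A(\min\{t,p\})+g_i+\zeta.$$
This proves (9) if $\zeta=0$ or $N[b_1,t)\ge1$.

*The remaining case.* Suppose that $\zeta>0$ and $N[b_1,t)=0$. We claim that there is a time $b\in[b_1,\ell]$ with two properties:

(i) $\mathcal O$ is on at some time in $[b,f]$;

(ii) within $[b,f]$, $\mathcal O$ spends at least $A(f)-A(b)$ time on jobs that arrived at or after $b$.

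If the round has a discard, level $f\le T_i$ is open on $[\ell,f)$. Let $b$ be the start of its busy period. Both properties follow from the argument for (8).

If the round has no discard, then $f=\ell$. Let $D$ be the smallest level with nonpositive slack at time $\ell$, and let $b$ be the start of its busy period. By Lemma 5(c), $\ell<D\le p$, so $b\ge b_1$. The jobs that arrive in $[b,\ell]$ with deadline at most $D$ have total size at least $A(\ell)-A(b)+D-\ell$. Schedule $\mathcal O$ executes at most $D-\ell$ of this after time $\ell$, which gives (ii). If it executes none of it before $\ell$, it is on throughout $[\ell,D]$. So (i) holds as well.

By (i) and $N[b_1,t)=0$, schedule $\mathcal O$ is on throughout $[f,t]$. The interval $[\max\{f,T_{i-1}\},t]$ is counted neither in $B(b,T_{i-1})$ nor in (ii). By (2), its length is $q-f+g_{i-1}+\zeta$. Using (10),
$$B(t,T_i)\ge B(b,T_{i-1})+A(f)-A(b)+q-f+g_{i-1}+\zeta\ \ge\ A(f)+q-f+\zeta=A(t).$$
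This gives both parts of (9). ∎

**Proof of Lemma 9.** We have $\gamma-2=(1-\delta)^2/(2\delta)$. The bound $\delta\le\sqrt2-1$ gives
$$u_{\max}\le1+\delta,\qquad\gamma-2\ge\delta,\qquad(\gamma-2)(1+\delta)\ge1-\delta.$$
Adding the last two inequalities gives $(\gamma-2)(2+\delta)\ge1$.

On $[0,u_{\max}]$ we have $G'=F-1$ and $(1+x)F'=\gamma-2F$. So $G(x)+(1+x)F(x)$ has derivative $\gamma-1$. At $u_{\max}$ it equals $1+u_{\max}=\delta+(\gamma-1)u_{\max}$. Hence
$$G(x)+(1+x)F(x)=\delta+(\gamma-1)x\qquad(0\le x\le u_{\max}).$$
Inequality (3) follows because $F\le1\le\gamma-1$. Inequality (4) follows from (3), because $G(0)=\delta$ and so $G(x)\ge\delta-x$.

For (5), note that on $[0,u_{\max}]$,
$$(1+x)(G+F)'=\gamma-2+(1-x)(1-F)\ge\delta-\delta=0,$$
and that $G+F=1$ from $u_{\max}$ on. ∎

### C.2 Processors with Low Standby Power

**Proof of Lemma 12.** Processor $M_1$ is on whenever it has nonpositive slack, and rule (A) keeps its slacks nonnegative. Processor $M_2$ is on whenever it has work. So all deadlines are met.

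By Lemma 5(b), a rejection occurs only while $M_1$ has had work continuously since it was turned on. Thus $M_2$ is turned on at most once per on-interval of $M_1$. By rule 4, $M_2$ is in standby only while $M_1$ is busy.

Condition on the history up to a turn-off of $M_1$, or up to the start, and suppose that further jobs arrive. A *cycle* consists of the off-interval that begins here and the next on-interval. Let $a(u)$ be the time at which $M_1$ is turned on. Let $Q(D)$ be the total size of all future jobs with deadline at most $D$, and put
$$\sigma=\min_{D:\,Q(D)>0}\bigl(D-Q(D)\bigr),$$
attained at $D^*$.

The cycle contains a rejection if and only if $a(u)>\sigma$. Indeed, a rejection at level $D$ implies $Q(D)>D-a(u)$. Conversely, let $a(u)>\sigma$ and suppose that no job is rejected. If $M_1$ had no work with deadline at most $D^*$ at some time $t\in[a(u),D^*]$, then (1) would give $Q(D^*)\le(t-a(u))+(D^*-t)$, which is false. So $M_1$ stays on and misses a deadline, a contradiction.

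If a close job arrives by time $\sigma$, there is therefore no rejection. Otherwise a rejection occurs exactly when $u<v:=s(\sigma)^+$. We show that the jobs arriving in the cycle then have total size at least $\min\{u,v\}$.

- Let $u<v$, and let $D$ be the violated level. As in the proof of (7), $D>a(u)+u$. The work that has arrived exceeds $D-a(u)>u$.
- Let $u\ge v>0$. Rule 3 turns $M_1$ on by time $\sigma$, and sets $o\ge\sigma+v$. By (1), some job counted in $Q(D^*)$ has arrived by time $\sigma$, so $\sigma+v\le D^*$. Again by (1), at most $D^*-\sigma-v$ of $Q(D^*)$ arrives after $\sigma+v$. So at least $v$ arrives in the cycle.

For the exponential distribution, $\Pr[u<v]=\nu\,\mathbb E\min\{u,v\}$. Summing over the cycles gives the bound $\nu C$. ∎

**Proof of Lemma 13.** Suppose that rule 3 turns $M_1$ on at time $t$ and sets $o=D$. At least $D-t-u$ units of pending work have deadline at most $D$. So the standby time of $M_1$ in $[t,D]$ is at most $u$ plus the part of this work that went to $M_2$. These parts total at most $C_2$.

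Each $u$ is independent of whether another turn-on occurs, and there are as many turn-ons as turn-offs. We may therefore account for the turn-ons and these standby times by $\mathbb EC_2$ plus a charge of $\omega$ per turn-off.

A *step* runs from one finite reference time $o$ to the next one, $o'$, with $o'=\infty$ for the last step. Its *charge* is the remaining standby time of $M_1$ in the step, plus $\omega$ if the step contains a turn-off. There are at most $|\mathcal J|$ steps. Direct integration gives
$$\mathbb E\min\{\theta,x\}+\omega H(x)=\rho x\qquad(0\le x\le1).\tag{11}$$

Extend every on-interval of $\mathcal O$ by one unit to the left. Let $\mu$ be the sum of the Lebesgue measures on the extended intervals. Its total mass is $\operatorname{cost}(\mathcal O)$. At least one unit of mass lies before the first finite reference time, since that time is the deadline of a job. Move this unit to $+\infty$.

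It suffices to show that, given the past, the expected charge of a step is at most $\rho\,\mathbb E\mu(o,o']$.

*Some job is close with respect to $o$.* Let the first one arrive at time $o+x$. By (11), the expected charge is at most $\rho x$. Schedule $\mathcal O$ is on at some time in $[o+x,o+1]$, so one extended interval covers $[o,o+x]$. Moreover $o'\ge o+x$. Hence $\mu(o,o']\ge x$.

*No job is close with respect to $o$.* By (11), the expected charge is at most $\rho$. Also $o'>o+1$. Let $o+\eta$ be the last time in $[o,o+1]$ at which $\mathcal O$ is on, with $\eta=0$ if there is none. Then $\mu(o,o']\ge\eta$.

If $\theta>\eta$, the step contains one more unit of mass. For $o'=\infty$ this is the unit we moved. Otherwise $o'$ is the deadline of a job that arrived after $o+\theta$. Schedule $\mathcal O$ executes this job in an on-interval that begins in $(o+1,o']$, and the extension of that interval supplies the unit.

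Since $H$ is convex with $H(0)=0$ and $H(1)=1$, we conclude that
$$\mathbb E\mu(o,o']\ge\eta+1-H(\eta)\ge1.\qquad∎$$
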